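# Hierarchical Summaries via Multi-stage Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage submodular maximization we select $l$ elements, from which each of several monotone submodular functions then selects $k$. Balkanski, Krause, Mirzasoleiman and Singer gave an algorithm whose ratio tends to $1-1/e$ as $k$ grows. We strengthen their theorem to a ratio of $1-1/e-O(1/\sqrt k)$ that holds for *any matroid* in the first stage and *any number* of later stages. When all stages have cardinality constraints, we determine the optimal ratio for every fixed sequence of later budgets. It never falls below $1/2$, and $1/2$ is optimal when the depth is unrestricted. For two stages with a matroid in the first, our ratio is within $3/k$ of the NP-hardness bound.

## 1. Introduction

Collections of documents are usually organized in a hierarchy. To summarize one, we may keep a small set of articles for the whole collection, let each field choose a summary from that set, let each subfield choose from the summary of its field, and so on. The top set may also have to respect quotas, such as a limit per source. We call this problem *multi-stage submodular maximization*.

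Balkanski et al. (2016) introduced the case of two stages with cardinality constraints $l$ and $k$. Their main result (Theorem 3.3 there) is a polynomial-time algorithm with ratio

$$1-1/e-k^{-1/2+\epsilon}-2e^{-\Omega(k^{2\epsilon})}-\delta .$$

Their rounding shrinks the budgets, samples independently, and discards a sample that overflows. Independent samples rarely satisfy a general matroid constraint, and applying the argument once per stage gives a loss that grows with the depth. We remove both restrictions. The ratios below omit an arbitrarily small additive $\delta$.

- **Any number of stages.** For cardinality constraints $\mathbf k=(k_0,\dots,k_d)$ we obtain an explicit ratio $\rho(\mathbf k)$ (Theorem 3.2) and a matching hardness result (Theorem 5.1). At every depth,
$$\rho(\mathbf k)\ge\max\Big\{\frac12,\ 1-\frac1e-\frac1{2\sqrt{k_d}}\Big\}.$$
- **A matroid in the first stage.** For two stages we obtain
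$$1-\frac1e-\frac1{e\sqrt{2\pi k}}-\frac3k$$
(Theorem 4.2). The coefficient of $k^{-1/2}$ is optimal even for uniform matroids. For arbitrary depth and smallest budget $k$, we obtain $1-1/e-O(1/\sqrt k)$, with a constant that does not depend on the depth (Theorem 4.3).

## 2. Multi-Stage Submodular Maximization

The input consists of a ground set $N$ of size $n$, a matroid $\mathcal M$ on $N$ of rank $l$, and a tree with $m$ nodes and root $r$. Each node $v$ has a normalized monotone submodular function $f_v$, which may be zero. Each non-root node has an integer budget $k_v\ge1$. The problem is

$$\max\sum_v f_v(S_v)\quad\text{s.t.}\quad S_r\text{ is independent},\qquad S_v\subseteq S_{\mathrm{par}(v)}\text{ and }|S_v|\le k_v\text{ for }v\ne r .$$

The two-stage problem is the case of a star with $f_r=0$. Balkanski et al. also take $\mathcal M$ to be uniform.

We write $f(a\mid A)=f(A\cup\{a\})-f(A)$ and $k_r=l$. We may assume that $\mathcal M$ has no loops and that $k_v\le k_{\mathrm{par}(v)}$. Fix an optimal solution $(O_v)$, of value OPT. By padding from the root down, we may assume that $|O_v|=k_v$ for all $v$.

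The functions and the matroid are given by oracles. Our algorithms are randomized, their guarantees hold in expectation, and their expected running time is polynomial in $n$, $m$ and $1/\delta$. We use the convention $0^0=1$.

### 2.1. Warm up: counting what reaches a node

Consider a path from the root with budgets $\mathbf k=(k_0\ge\dots\ge k_d)$. Suppose that each element held at depth $i-1$ is useful at depth $i$ independently with probability $k_i/k_{i-1}$. The numbers of useful elements that can be kept are

$$X_0=k_0,\qquad X_i=\min\{k_i,\ \mathrm{Bin}(X_{i-1},k_i/k_{i-1})\}.\tag{1}$$

We define

$$\rho(\mathbf k)=1-\mathbf E\big[(1-1/k_d)^{X_d}\big].$$

Every stage can lose elements to truncation. A quadratic potential shows that the total loss stays bounded.

**Lemma 2.1.** *For every $\mathbf k$,*
$$\rho(\mathbf k)\ge\frac12+\frac1{2k_0}\qquad\text{and}\qquad\rho(\mathbf k)\ge1-\frac1e-\frac1{2\sqrt{k_d}}.$$
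*The first bound is an equality for $\mathbf k=(k_0,k_0-1,\dots,1)$.*

*Proof.* Let $Q_k(s)=s/k-s(s-1)/(2k^2)$. The first two factorial moments of the binomial distribution give $\mathbf E\,Q_{k'}(\mathrm{Bin}(s,k'/k))=Q_k(s)$. Since $Q_k(s+1)-Q_k(s)=(k-s)/k^2$, we also have $Q_k(\min\{k,s\})\ge Q_k(s)$, with equality when $s\le k+1$. Hence, with $k=k_d$,

$$\mathbf E\,Q_k(X_d)\ge Q_{k_0}(k_0)=\frac12+\frac1{2k_0}.\tag{2}$$

Bonferroni's inequality gives $1-(1-1/k)^s\ge Q_k(s)$, with equality for $s\le2$. This proves the first bound. For $(k_0,k_0-1,\dots,1)$, every inequality used is an equality.

Now let $D=k-X_d$. Then $Q_k(X_d)=\frac12+\frac1{2k}-\frac{D(D+1)}{2k^2}$, so (2) implies $\mathbf E D^2\le k$. Using $e^y\le1+y+(e-2)y^2$ on $[0,1]$,

$$1-\rho(\mathbf k)\le e^{-1}\,\mathbf E\,e^{D/k}\le e^{-1}\Big(1+\frac1{\sqrt k}+\frac{e-2}k\Big).$$

For $k\ge4$ this is at most $1/e+1/(2\sqrt k)$. For $k\le3$ the second bound follows from the first. □

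### 2.2. A benchmark for two stages

We measure the cost of a first-stage matroid against

$$c_k=\lim_{l\to\infty}\rho(l,k)=1-\mathbf E\big[(1-1/k)^{\min\{k,\mathrm{Poi}(k)\}}\big].$$

**Lemma 2.2.** *We have $0\le c_k-\big(1-\frac1e-\frac1{e\sqrt{2\pi k}}\big)\le O(1/k)$.*

The proof is in Appendix A.

## 3. Continuous Optimization

Our algorithms share one relaxation and one rule for distributing elements down the tree. They differ only in how they sample the first stage.

**The continuous problem.** Let $P$ be the set of non-negative vectors $\mathbf x=(x_{av})$ such that $(x_{ar})_{a\in N}$ lies in the base polytope of $\mathcal M$ and

$$x_{av}\le x_{a,\mathrm{par}(v)},\qquad\sum_a x_{av}=k_v\qquad\text{for }v\ne r.$$

For $A\subseteq N$, define the affine function

$$g_{v,A}(\mathbf x)=f_v(A)+\sum_a x_{av}f_v(a\mid A).$$

The indicator vector $\mathbf x^\star$ of $(O_v)$ lies in $P$. By monotonicity and submodularity, $g_{v,A}(\mathbf x^\star)\ge f_v(O_v)$ for every $A$.

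**Tickets.** A *ticket* is a pair $(a,J)$, where $a\in N$ and $J$ is a set of nodes that contains $r$ and is closed under taking parents. The ticket *names* the nodes in $J$.

The distribution $\mathcal D(\mathbf x)$ picks $a$ with probability $x_{ar}/l$, picks $\theta$ uniformly in $[0,x_{ar})$, and sets $J=\{v:\theta<x_{av}\}$. Thus

$$\mathbf P(\text{the element is }a\text{ and }v\in J)=x_{av}/l,\qquad\mathbf P(v\in J)=k_v/l.\tag{3}$$

**From a list to a solution.** For a list $L$ of tickets, let $Z_v(L)$ be the number that name $v$. We call $v$ *open in $L$* if $Z_u(L)<k_u$ for every non-root node $u$ on the path from $r$ to $v$, including $v$.

Given a list, node $v$ *accepts* a ticket if the ticket names $v$ and $v$ is open in the list of earlier tickets. Let $A_v(L)$ be the set of elements that $v$ accepts. We output $S_v=A_v(L)$. These sets are nested and respect the budgets, so they are feasible whenever the elements of $L$ form an independent set. Note that if $v$ is open in $L$, then it has accepted every ticket of $L$ that names it.

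**Optimization via online gradient ascent.** Given targets $z_v\ge0$, define the *shortfall* of $v$ on a list $L$ by

$$\xi_v(\mathbf x,\mathbf z)=\max_{L'\text{ a prefix of }L}\big(z_v-g_{v,A_v(L')}(\mathbf x)\big)^+ .$$

A *sampler* maps $\mathbf x\in P$, in expected polynomial time, to a random list whose elements form an independent set. It *certifies* the numbers $\alpha_v\le1$ if, for all $\mathbf x$, $\mathbf z$ and $v$,

$$\mathbf E f_v(S_v)\ge\alpha_vz_v-\mathbf E\,\xi_v(\mathbf x,\mathbf z).\tag{4}$$

**Lemma 3.1.** *A sampler that certifies given numbers $(\alpha_v)$ yields a polynomial-time algorithm with expected value at least $\sum_v\alpha_vf_v(O_v)-\delta\,\mathrm{OPT}$.*

*Proof.* We may assume $\alpha_v\ge0$, since (4) always holds with $\alpha_v=0$. Scale the functions so that $\max_{v,a}f_v(\{a\})=1$. Then $\mathrm{OPT}\ge1$ and $z_v^\star:=f_v(O_v)\le n$.

We run projected online gradient ascent on $K=P\times[0,n]^m$ for $R$ rounds. In round $t$, at the point $(\mathbf x^t,\mathbf z^t)$, we sample a list from $\mathbf x^t$ and record the resulting solution. With that list held fixed, the payoff function of the round is

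$$h_t(\mathbf x,\mathbf z)=\sum_v\big(\alpha_vz_v-\xi_v(\mathbf x,\mathbf z)\big).$$

This function is concave and has computable supergradients with entries in $[-1,1]$. The dimension of $K$ is at most $D=m(n+1)$, and its diameter is at most $n\sqrt D$. The matroid polytope has a separation oracle (Cunningham, 1984), so projections onto $K$ can be computed with exponentially small error in polynomial time.

For any sequence of concave payoffs, online gradient ascent has regret at most the diameter times the largest supergradient norm times $\sqrt R$ (Zinkevich, 2003). All shortfalls vanish at $(\mathbf x^\star,\mathbf z^\star)$, whatever the list. Therefore

$$\frac1R\sum_t h_t(\mathbf x^t,\mathbf z^t)\ge\sum_v\alpha_vf_v(O_v)-\frac{nD}{\sqrt R}.$$

By (4), the solution of round $t$ has expected value at least $\mathbf E\,h_t(\mathbf x^t,\mathbf z^t)$. Take $R=\lceil(2nD/\delta)^2\rceil$ and return the best solution recorded. □

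**Rounding under cardinality constraints.** When $\mathcal M$ is uniform, we sample $l$ independent tickets from $\mathcal D(\mathbf x)$. Let $\mathbf k(v)$ be the sequence of budgets on the path from $r$ to $v$.

**Theorem 3.2.** *If $\mathcal M$ is uniform, then for every tree there is a polynomial-time algorithm with expected value at least*
$$\sum_v\rho(\mathbf k(v))\,f_v(O_v)-\delta\,\mathrm{OPT}.$$
*In particular, with $k=\min_vk_v$, one obtains the ratio $\max\{1/2,\ 1-1/e-1/(2\sqrt k)-\delta\}$.*

*Proof.* Fix $v$, with path $r=v_0,\dots,v_d=v$. Among the tickets accepted by $v_{i-1}$, node $v_i$ accepts the first $k_{v_i}$ that name it. Given which tickets name $v_0,\dots,v_{i-1}$, each ticket naming $v_{i-1}$ also names $v_i$ independently with probability $k_{v_i}/k_{v_{i-1}}$. So the numbers of accepted tickets follow (1).

Condition on which nodes of the path each ticket names. This determines the $X=X_d$ tickets that $v$ accepts. By (3), their elements are independent with law $x_{av}/k_v$. Let $A_i$ be the set of the first $i$ of these elements, and let $\beta=1-1/k_v$. Then

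$$\mathbf E\big[f_v(A_i)-\beta f_v(A_{i-1})\,\big|\,A_{i-1}\big]=g_{v,A_{i-1}}(\mathbf x)/k_v .$$

Multiply by $\beta^{X-i}$, sum over $i\le X$, and remove the conditioning:

$$\mathbf E f_v(S_v)=\mathbf E\sum_{i=1}^X\frac{\beta^{X-i}}{k_v}\,g_{v,A_{i-1}}(\mathbf x)\ge\mathbf E\big[(1-\beta^X)(z_v-\xi_v)\big]\ge\rho(\mathbf k(v))z_v-\mathbf E\,\xi_v .$$

The numbers $\rho(\mathbf k(v))$ can be computed from (1) by dynamic programming, so Lemma 3.1 applies. The last claim follows from Lemma 2.1, after decreasing $\delta$ to at most $1/(2l)$. □

## 4. Exchange Rounding

For a general matroid the tickets cannot be independent. We instead run a long sequence of random exchanges and list the surviving tickets by age. Each ticket then behaves like a fresh sample, except that it may delete one of its predecessors.

**The sampler.** Write $(x_{ar})_a$ as a convex combination of bases (Cunningham, 1984). We maintain a base whose elements occupy $l$ numbered slots. Initially the base is arbitrary and no slot carries a ticket.

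**Algorithm 1** EXCHANGE-ROUNDING

1. Draw $\Theta$ uniformly from $[0,1/\delta]$.
2. At each point of a Poisson process of rate $l$ on $[0,\Theta]$:
   - Draw a base $B$ from the convex combination.
   - Find a bijection $\pi$ from $B$ to the slots such that writing any one $a\in B$ into slot $\pi(a)$ leaves a base.
   - Pick $a\in B$ uniformly, draw $J$ given $a$ as in $\mathcal D(\mathbf x)$, and overwrite slot $\pi(a)$ with $(a,J)$.
3. Return the tickets in the slots, oldest first.

The bijection exists by the exchange theorem of Brualdi (1969) and can be found by bipartite matching. It sends an element of the current base to its own slot. Given the past, the new ticket has law $\mathcal D(\mathbf x)$ and the overwritten slot is uniform. The ticket and the slot may depend on each other.

**Analysis of the sampler.** Condition on $\Theta$, and measure time by $p=e^{t-\Theta}\in[p_0,1]$, where $p_0=e^{-\Theta}$. Steps now occur at rate $l/p$. Let $L_p$ be the prefix of the output list consisting of the tickets written by time $p$, and let $L_{p-}$ consist of those written before $p$. Lists record the slot of each ticket. We write $L-\sigma$ for $L$ without the ticket in slot $\sigma$, if it has one.

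**Lemma 4.1.** *The list $L_p$ is obtained from the tickets present at time $p$ by keeping each independently with probability $p$. Moreover, there are a ticket $\tau_p\sim\mathcal D(\mathbf x)$ and a uniform slot $\sigma_p$, each of which is separately independent of $L_p$, such that for every bounded measurable $\gamma$,*

$$\mathbf E\sum_{\tau\in L_1}\gamma\big(p(\tau),L_{p(\tau)-},\tau\big)=l\int_{p_0}^1\mathbf E\,\gamma(p,L_p-\sigma_p,\tau_p)\,dp,\tag{5}$$

*where $p(\tau)$ is the time at which $\tau$ was written.*

*Proof.* Each overwritten slot is uniform given all earlier steps. So, given the history up to time $p$, the numbers of later overwrites of the slots are independent Poisson variables with mean $\ln(1/p)$. The set $W_p$ of slots not overwritten after $p$ therefore contains each slot independently with probability $p$, and it is independent of that history. This proves the first claim.

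Let $(\tau_p,\sigma_p)$ be the ticket and slot of a trial step, made from the state at time $p$ with fresh randomness. Each has the stated law given the state and $W_p$, so each is independent of $L_p$.

Suppose that a real step at time $p$ writes $\tau$ into $\sigma$. The ticket survives exactly when $\sigma\in W_p$. Given $\sigma$, this event has probability $p$ and is independent of $W_p\setminus\{\sigma\}$. The predecessors of $\tau$ in the output are the tickets in the slots $W_p\setminus\{\sigma\}$. Hence the step contributes $p\,\mathbf E\,\gamma(p,L_p-\sigma_p,\tau_p)$ in expectation. Integrating against the rate $l/p$ gives (5). □

For two stages we use a potential that would lose nothing on independent Poisson arrivals, and we bound the damage done by the deleted predecessor.

**Theorem 4.2.** *For two-stage submodular maximization with an arbitrary matroid in the first stage and budget $k$ in the second, there is a polynomial-time algorithm with ratio*
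$$c_k-\frac3k-\delta\ \ge\ 1-\frac1e-\frac1{e\sqrt{2\pi k}}-\frac3k-\delta .$$

*Proof.* Fix a leaf $v$ and drop it from the subscripts. Let $\beta=1-1/k$ and $M_p\sim\mathrm{Poi}(k(1-p))$, and define

$$\phi_p(s)=\mathbf E\,\beta^{\min\{M_p,(k-s)^+\}},\qquad\Delta_p(s)=\phi_p(s+1)-\phi_p(s).$$

Then $\phi_1\equiv1$, $\phi_0(0)=1-c_k$, and $\phi_p(s)=1$ for $s\ge k$. For $s<k$,

$$\Delta_p(s)=\tfrac1k\beta^{k-s-1}\,\mathbf P(M_p\ge k-s),\qquad\partial_p\phi_p(s)=\phi_p(s+1)-k\Delta_p(s).\tag{6}$$

The second identity follows from $\partial_p\mathbf E\,h(M_p)=-k\,\mathbf E[h(M_p+1)-h(M_p)]$. By the first, $\Delta_p(s)$ lies in $[0,1/k]$ and is non-decreasing on $0\le s<k$.

*The potential.* Let $U(L)=(z-f(A(L)))^+$ and

$$\Psi_p(L)=f(A(L))+U(L)\big(1-\phi_p(Z(L))\big).$$

We have $\Psi_1(L_1)=f(S_v)$. Since $\partial_p\phi_p\le1$, we also have $\Psi_{p_0}(\emptyset)\ge z(c_k-p_0)$.

Between tickets, $\Psi_p(L_p)$ changes at rate $-U(L_p)\,\partial_p\phi_p(Z(L_p))$. An accepted element lowers $U$ by at most its marginal value. So appending $(a,J)$ to $L$ changes $\Psi_p$ by at least

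$$\gamma(p,L,(a,J))=\mathbf 1\{v\in J,\ Z(L)<k\}\Big[f(a\mid A(L))\,\phi_p(Z(L)+1)-U(L)\,\Delta_p(Z(L))\Big].$$

*The deleted predecessor.* Condition on $L_p=L$, and put $s=Z(L)$, $A=A(L)$ and $U=U(L)$. We bound $\Gamma=l\,\mathbf E\,\gamma(p,L-\sigma_p,\tau_p)$ in three cases.

If $s>k$, then $\Gamma=0$.

If $s=k$, then $\gamma$ vanishes unless $\sigma_p$ holds one of the $k$ tickets of $L$ that name $v$. This has probability $k/l$, and then $\gamma\ge-z/k$. Hence $\Gamma\ge-z$.

If $s<k$, then $A(L-\sigma)\subseteq A$ and $Z(L-\sigma)\in\{s-1,s\}$ for every slot $\sigma$. Let $b_\sigma=U(L-\sigma)-U\ge0$. This is either zero or the marginal value, for the submodular function $\min\{f,z\}$, of the element in slot $\sigma$ with respect to the rest of $A$. Distinct slots hold distinct elements, so $\sum_\sigma b_\sigma\le z$. By submodularity and the monotonicity of $\phi_p$ and $\Delta_p$,

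$$\gamma(p,L-\sigma,(a,J))\ge\mathbf 1\{v\in J\}\big[f(a\mid A)\phi_p(s)-U\Delta_p(s)\big]-b_\sigma/k .$$

The first term depends only on the ticket and the second only on the slot, so their marginal laws suffice. By (3),

$$\Gamma\ge\phi_p(s)\sum_a x_{av}f(a\mid A)-kU\Delta_p(s)-z/k .$$

The sum is at least $U-(z-g_A(\mathbf x))^+$, and $\phi_p(s)U\ge\phi_p(s+1)U-z/k$. With (6), this gives

$$\Gamma\ge U\,\partial_p\phi_p(s)-2z/k-(z-g_A(\mathbf x))^+ .$$

We now add the jumps, using (5), to the change between tickets. The terms $U\,\partial_p\phi_p$ cancel, and

$$\mathbf E[f(S_v)\mid\Theta]\ge z\Big(c_k-p_0-\frac2k-\int_{p_0}^1\mathbf P(Z(L_p)=k\mid\Theta)\,dp\Big)-\mathbf E[\xi\mid\Theta].\tag{7}$$

*Averaging over $\Theta$.* We have $\mathbf E\,p_0\le\delta$. Run the process until time $1/\delta$, independently of $\Theta$, and let $n_t$ be the number of tickets naming $v$ at the original time $t$. By the first claim of Lemma 4.1, the mean of the integral in (7) is

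$$\delta\int_0^{1/\delta}\!\!\int_t^{1/\delta}\mathbf P\big(\mathrm{Bin}(n_t,e^{t-\theta})=k\big)e^{t-\theta}\,d\theta\,dt\ \le\ \max_{j\ge0}\int_0^1\mathbf P(\mathrm{Bin}(j,p)=k)\,dp .$$

The last integral is $0$ for $j<k$ and $1/(j+1)$ for $j\ge k$, so it is at most $1/k$. The sampler therefore certifies $c_k-3/k-\delta$. Apply Lemmas 3.1 and 2.2, and rescale $\delta$. □

**Arbitrary depth.** Deleting a ticket cannot close an open node. It therefore suffices to show that nodes stay open until almost the end of the list.

**Theorem 4.3.** *There is an absolute constant $C_0$ such that, for every matroid and every tree, a polynomial-time algorithm obtains expected value at least*
$$\sum_v\Big(1-\frac1e-\frac{C_0}{\sqrt{k_v}}\Big)f_v(O_v)-\delta\,\mathrm{OPT}.$$

*Proof.* Fix $v$, condition on $\Theta$, and let

$$\gamma(p,L,(a,J))=e^{p-1}\,\mathbf 1\{v\in J,\ v\text{ is open in }L\}\,f_v(a\mid A_v(L)).$$

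If $v$ is open in $L$, then it is open in $L-\sigma$ and $A_v(L-\sigma)\subseteq A_v(L)$. Hence $\gamma(p,L-\sigma,\tau)\ge\gamma(p,L,\tau)$. The product rule for $e^{p-1}f_v(A_v(L_p))$ gives

$$f_v(S_v)=\sum_{\tau\in L_1}\gamma\big(p(\tau),L_{p(\tau)-},\tau\big)+\int_{p_0}^1e^{p-1}f_v(A_v(L_p))\,dp .$$

By (5) and (3),

$$\begin{aligned}\mathbf E f_v(S_v)&\ge\mathbf E\int_{p_0}^1e^{p-1}\,\mathbf 1\{v\text{ is open in }L_p\}\,g_{v,A_v(L_p)}(\mathbf x)\,dp\\&\ge z_v\Big(1-\frac1e-p_0-\int_{p_0}^1\mathbf P(v\text{ is not open in }L_p)\,dp\Big)-\mathbf E\,\xi_v .\end{aligned}$$

Appendix B shows that the probability is at most $C_1/(k_v^2(1-p)^4)$ for an absolute constant $C_1$. It is also at most $1$, so its integral is at most $\frac43C_1^{1/4}/\sqrt{k_v}$. Average over $\Theta$, apply Lemma 3.1, and rescale $\delta$. □

## 5. Hardness of Approximation

We use the multi-prover system of Feige (1998), in the hypergraph form used by Barman et al. (2021). For every integer $q\ge2$ and every $\eta>0$, there are constant-size alphabets $\Sigma$ and $\Lambda$ for which the following problem is NP-hard. The input is a regular $q$-uniform hypergraph $(W,\mathcal C)$, with a map $\pi_{C,w}:\Sigma\to\Lambda$ for each $w\in C\in\mathcal C$. A labeling assigns a symbol $\ell(w)\in\Sigma$ to each vertex, and the *image* of $w$ in $C$ is $\pi_{C,w}(\ell(w))$. The task is to distinguish two cases.

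- **Yes.** Under some labeling, all $q$ images agree in every hyperedge.
- **No.** Under every labeling, at most an $\eta$ fraction of the hyperedges contain two vertices with equal images.

**Theorem 5.1.** *Fix $d\ge1$, budgets $k_1\ge\dots\ge k_d$, an integer $q\ge\max\{2,k_1\}$, and $\epsilon>0$. Consider instances with a uniform matroid, budget $k_i$ at depth $i$, coverage functions at depth $d$, and zero functions elsewhere. It is NP-hard to approximate them within $\rho(q,k_1,\dots,k_d)+\epsilon$.*

*Proof.* Take $\eta=\epsilon^3/q^2$, $N=W\times\Sigma$ and $l=|W|$. A node of depth $i\ge1$ is a tuple $(C,I_1,\dots,I_i)$, where $C\in\mathcal C$ and, for every $\lambda\in\Lambda$,

$$C=I_0(\lambda)\supseteq I_1(\lambda)\supseteq\dots\supseteq I_i(\lambda),\qquad|I_j(\lambda)|=k_j\ \text{ for }1\le j\le i .$$

The nodes of depth 1 are the children of the root. The parent of a deeper node is obtained by dropping its last entry. The tree has $O(|\mathcal C|)$ nodes.

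A leaf has the universe $\prod_\lambda I_d(\lambda)$. For $w\in C$, the element $(w,\ell)$ covers the points whose coordinate $\pi_{C,w}(\ell)$ equals $w$. Other elements cover nothing. The function of the leaf is the fraction of its universe that is covered.

*Yes case.* Let the root hold the pairs $(w,\ell(w))$, and let $\lambda_C$ be the common image in $C$. A node $(C,I_1,\dots,I_i)$ keeps the pairs with $w\in I_i(\lambda_C)$. Every leaf then has value $1$.

*No case.* Put $k_0=q$ and define

$$h_d(s)=1-(1-1/k_d)^s,\qquad h_{i-1}(s)=\mathbf E\,h_i\big(\min\{k_i,\mathrm{Bin}(s,k_i/k_{i-1})\}\big).$$

Then $h_0(q)=\rho(q,k_1,\dots,k_d)$. Each $h_i$ is non-decreasing and concave. Indeed, truncating the argument preserves both properties. So does binomial thinning, because the increment of $\mathbf E\,h(\mathrm{Bin}(s,\theta))$ at $s$ is $\theta$ times the expected increment of $h$ at $\mathrm{Bin}(s,\theta)$.

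Fix a feasible solution, and let $T_C$ consist of the elements of $S_r$ whose vertex lies in $C$. By regularity, the average of $|T_C|$ is at most $q$. Call $C$ *bad* if two elements of $T_C$ on distinct vertices have the same image.

Label each vertex by a uniformly random one of its labels in $S_r$, if it has any. A bad hyperedge with $|T_C|\le q/\epsilon$ then has two equal images with probability at least $(\epsilon/q)^2$. By the choice of $\eta$, such hyperedges form at most an $\epsilon$ fraction. With Markov's inequality, at most a $2\epsilon$ fraction of all hyperedges are bad.

Suppose that $C$ is not bad. Then each image $\lambda$ occurring in $T_C$ comes from a unique vertex $w(\lambda)$. Call $\lambda$ *live* at $u=(C,I_1,\dots,I_i)$ if $w(\lambda)\in I_i(\lambda)$ and $S_u\cap T_C$ contains an element with image $\lambda$. We regard $C$ itself as a node of depth $0$ holding $T_C$.

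We claim that the average leaf value below a node of depth $i$ with $s$ live images is at most $h_i(s)$. At a leaf this is an equality, since distinct images use distinct coordinates. For a uniformly random child, each live image satisfies $w(\lambda)\in I_{i+1}(\lambda)$ independently with probability $k_{i+1}/k_i$. Only these images can be live at the child, and at most $k_{i+1}$ of them are. The claim follows by induction.

The leaves below $C$ therefore have average value at most $h_0(|T_C|)$. By Jensen's inequality, the average over all leaves is at most $h_0(q)+2\epsilon$. Rescaling $\epsilon$ completes the proof. □

**Consequences.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following hold.

1. For fixed $k_1,\dots,k_d$, objectives at depth $d$, and an arbitrary first-stage cardinality constraint, the approximation threshold is $\inf_l\rho(l,k_1,\dots,k_d)$.
2. For arbitrary trees with cardinality constraints, the threshold is exactly $1/2$. This follows by applying Lemma 2.1 to $(q,q-1,\dots,1)$.
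3. No algorithm beats $c_k$ by a constant in the setting of Theorem 4.2. By Lemma 2.2, the order of the error term in Theorem 4.3 is also optimal.

## 6. Related Work

The polytope $P$ and the distribution $\mathcal D(\mathbf x)$ extend the relaxation and correlated sampling of Balkanski et al. (2016) to trees. Stan et al. (2017) obtain $(1-e^{-2})/2$ for two stages with a matroid in the *second* stage, and Yang et al. (2021) extend this to exchange systems. Nikolaou et al. (2025) obtain $(1-1/e)(1-e^{-k}k^k/k!)$ for weighted threshold potentials, a subclass of submodular functions. They also survey the streaming, curvature and knapsack variants. All of these ratios concern two stages with a cardinality constraint in the first.

Several of our tools come from earlier work. The minimum of the functions $g_{v,A}$ is the extension $f^*$ of Calinescu et al. (2007), who analyze it with Poisson arrivals. Letting the rounding reveal violated constraints follows the round-or-cut method of Carr et al. (2000). Chekuri et al. (2010) round in matroids by random exchanges.

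The closest precedent for Algorithm 1 is the work of Ganz Rozenman et al. (2026), who maximize a single submodular function by exchanges made at the points of a Poisson process. We take this type of process from them. Here it rounds a given fractional point, and the age order in Lemma 4.1 controls the later stages.

Our reduction builds on those of Feige (1998) and of Barman et al. (2021), who derive Poisson thresholds for concave coverage problems.

## 7. Conclusions

The guarantee $1-1/e-O(1/\sqrt k)$ survives both an arbitrary first-stage matroid and an arbitrary number of stages. Under cardinality constraints, the optimal ratio is determined at every depth. No depth-independent ratio is possible if every stage has its own matroid: a path of $d$ partition matroids encodes $d$-dimensional matching, which is NP-hard to approximate within $O(\log d/d)$ (Hazan et al., 2006).

We have not determined the exact threshold for a first-stage matroid. For two stages a gap of $3/k$ remains, so Theorem 4.2 is weak for small $k$. For deeper trees, the best constant $C_0$ is open.

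## Appendix

### A. Proof of Lemma 2.2

Let $\beta=1-1/k$, $M\sim\mathrm{Poi}(k)$ and $D=(M-k)^+$. Since $\mathbf E\beta^M=1/e$,

$$1-1/e-c_k=\beta^k\,\mathbf E[1-\beta^D].$$

We have $D/k-D^2/(2k^2)\le1-\beta^D\le D/k$ and $\mathbf E D^2\le k$. Also $\mathbf E D/k=e^{-k}k^k/k!$. By Stirling's formula, this lies between $(1-O(1/k))/\sqrt{2\pi k}$ and $1/\sqrt{2\pi k}$. The lemma follows because $1/e-O(1/k)\le\beta^k\le1/e$. □

### B. Missing analysis for EXCHANGE-ROUNDING

Throughout this appendix we condition on $\Theta$.

**Lemma B.1.** *Let $\mathcal T$ be a set of tickets with probability $u/l$ under $\mathcal D(\mathbf x)$, and let $Z(L)$ count the tickets of $L$ in $\mathcal T$. For every convex polynomial $\varphi$ and every $p'\in[p_0,1]$,*
$$\mathbf E\,\varphi(Z(L_{p'}))\le\mathbf E\,\varphi\big(\mathrm{Poi}(u(p'-p_0))\big).$$

*Proof.* For $p\le p'$, let $\varphi_p(s)=\mathbf E\,\varphi(s+\mathrm{Poi}(u(p'-p)))$ and $\nabla_p(s)=\varphi_p(s+1)-\varphi_p(s)$. Then $\nabla_p$ is non-decreasing in $s$, and $\partial_p\varphi_p=-u\nabla_p$.

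Apply (5) with $\gamma(p,L,\tau)=\mathbf 1\{p\le p',\ \tau\in\mathcal T\}\,\nabla_p(Z(L))$. Since $Z(L-\sigma)\le Z(L)$, the jumps of $\varphi_p(Z(L_p))$ have expected sum at most $u\int_{p_0}^{p'}\mathbf E\,\nabla_p(Z(L_p))\,dp$. The expected change between jumps is exactly the negative of this quantity. Hence $\mathbf E\,\varphi_{p'}(Z(L_{p'}))\le\varphi_{p_0}(0)$. □

We also use a maximal inequality (Billingsley, 1999, Theorem 10.2), which requires no independence. Let $T_0=0,T_1,\dots,T_s$ be random variables and let $u_1,\dots,u_s\ge0$. Suppose that for all $i<j$ and $\lambda>0$,

$$\mathbf P(|T_j-T_i|\ge\lambda)\le\lambda^{-4}(u_{i+1}+\dots+u_j)^2 .$$

Then $\mathbf P(\max_j|T_j|\ge\lambda)\le C_2\lambda^{-4}(u_1+\dots+u_s)^2$, where $C_2$ is an absolute constant.

**Lemma B.2.** *There is an absolute constant $C_1$ such that, for every node $v$ and every $p\in[p_0,1)$,*
$$\mathbf P(v\text{ is not open in }L_p)\le\frac{C_1}{k_v^2(1-p)^4}.$$

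*Proof.* The root is always open. Otherwise, let $v_1,\dots,v_d=v$ be the non-root nodes on the path to $v$, with budgets $k_1\ge\dots\ge k_d$. Put $Y_i=Z_{v_i}(L_p)-(p-p_0)k_i$, and set $k_{d+1}=Y_{d+1}=0$.

For $i<j\le d+1$, consider the tickets that name $v_i$ but not $v_j$, where no ticket names $v_{d+1}$. They have probability $u/l$, where $u=k_i-k_j$ is a non-negative integer. A Poisson variable with mean $\mu\le u$ has fourth central moment $\mu+3\mu^2\le4u^2$. Lemma B.1 therefore gives

$$\mathbf E(Y_i-Y_j)^4\le4(k_i-k_j)^2 .$$

Apply Markov's inequality, and then the maximal inequality to $Y_{d+1},Y_d,\dots$. For every $\kappa>0$,

$$\mathbf P\Big(\max_{i:\,k_i\le\kappa}|Y_i|\ge\lambda\Big)\le4C_2\kappa^2/\lambda^4 .$$

If $v$ is not open, then $Y_i\ge(1-p)k_i$ for some $i\le d$. Group the indices by $2^sk_v\le k_i<2^{s+1}k_v$ and take a union bound over $s\ge0$. The probability is at most

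$$\sum_{s\ge0}\frac{4C_2(2^{s+1}k_v)^2}{(1-p)^4(2^sk_v)^4}=\frac{64\,C_2}{3\,k_v^2(1-p)^4}.\qquad\square$$
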